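# Which Measures Give a Stable Memory? The Spectrum of General HiPPO Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of Linear State-Space Layers attaches an $N\times N$ HiPPO matrix to every measure on a sliding window, and interprets training the state matrix as learning the measure. We ask which measures give a stable system. For positive weights that are Hölder continuous with exponent above $1/2$, we find the limit of the spectral abscissa as $N\to\infty$, except at one critical normalization. The limit depends only on the older half of the window and yields a sharp stability criterion. The exponent $1/2$ is optimal: below it, arbitrarily small perturbations of the Legendre weight have unbounded growth rates. We also classify the Jacobi family. The weight $(1-z)^\alpha(1+z)^\beta$ is stable at every order if $\beta=0$ and $\alpha\le1$, and is unstable at all large orders otherwise. The Chebyshev matrix is stable exactly when $N\le 3$.

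## 1 Introduction

A recurrent model that runs on long sequences needs a state that remembers its input and stays bounded. The Legendre Memory Unit [3] and HiPPO [2] achieve this with a few explicit linear systems that track polynomial coefficients of the input's history. In their work on the Linear State-Space Layer (LSSL), Gu et al. [1] extended the construction to arbitrary measures. They also proved that the matrices of all Jacobi weights are 3-quasiseparable, which allows fast computation.

Ideally, every measure would give a usable memory. However, a system with an eigenvalue in the right half-plane amplifies perturbations exponentially, and so does its bilinear discretization at any step size. The Legendre system is stable because it realizes a Padé approximant of a delay [4, 6]. That argument is specific to the uniform weight, and to our knowledge the stability of the general construction has not been examined.

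We show that stability is governed by three features of the measure.

- **The older half of the window.** For a regular weight, the eigenvalues near the imaginary axis trace out a curve given explicitly by the weight on this half. The recent half does not affect the limit.
- **The oldest point.** A weight that vanishes or diverges like a power at this point is unstable at all large orders, however it is normalized.
- **Regularity.** Below Hölder exponent $1/2$, a weight can be uniformly close to the Legendre weight and still be unstable at infinitely many orders.

**Summary of Contributions**

- We compute the limiting growth rate of the HiPPO system for regular weights, and show that the regularity threshold is optimal (Section 3). The same result gives the sharp range of boundary penalties for weighted Galerkin approximations of the advection equation.
- We prove an instability theorem for general measures and a stability theorem valid at every order. Together they classify all Jacobi weights (Section 4).
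- We give a rank-one correction that stabilizes every measure (Section 4.3).

## 2 Technical Background

**Sliding-window HiPPO.** Let $\mu$ be a finite positive measure on $[-1,1]$ with infinite support. Let $p=(p_0,\dots,p_{N-1})^T$ be its orthonormal polynomials, and define the matrix $D$ by $p'=Dp$. The window length only rescales time, so we take it to be $2$. The point $z=1$ is the present and $z=-1$ is the oldest point.

The state in [1, Appendix D.2] is $x(t)=\int_{-1}^1u(t-1+z)\,p(z)\,dz$. It satisfies
$$\dot x=-Dx+p(1)u(t)-p(-1)u(t-2).$$
Gu et al. close this equation by substituting $p(-1)^Tx(t)$ for $u(t-2)$. The result is
$$\dot x=A_Nx+p(1)u,\qquad A_N=A_N(\mu)=-D-p(-1)p(-1)^T. \tag{1}$$
Lebesgue measure gives the matrix known as HiPPO-LegT. Jacobi weights give the quasiseparable matrices of [1, Appendix D.3].

**Stability.** The growth rate, or spectral abscissa, is
$$\Lambda_N(\mu)=\max\{\operatorname{Re}s: s\text{ is an eigenvalue of }A_N(\mu)\}.$$
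We call $A_N$ *stable* if $\Lambda_N<0$ and *unstable* if $\Lambda_N>0$. When $d\mu=\omega\,dz$ we write $\Lambda_N(\omega)$ and set $\omega_0=\omega(-1)$.

**The characteristic function.** The state is an integral against $dz$, so changing $\mu$ only changes its basis. The measure affects the spectrum through the closure alone. Let $\mathcal P_N$ denote the complex polynomials of degree less than $N$, and put
$$K_N(z)=p(-1)^Tp(z),\qquad\text{so that}\qquad \int K_Nf\,d\mu=f(-1)\quad(f\in\mathcal P_N).$$
Thus $K_N$ is an orthogonal polynomial of degree $N-1$ for $(1+z)\,d\mu$, and its zeros lie in $(-1,1)$. For $s\ne0$ and a polynomial $f$, define
$$\ell_s(f)=\big((s+\partial_z)^{-1}f\big)(-1)=\sum_{j\ge0}\frac{(-1)^jf^{(j)}(-1)}{s^{j+1}}=\frac1s\int_0^\infty f\Big(-1-\frac{\tau}{s}\Big)e^{-\tau}d\tau. \tag{2}$$

**Lemma 2.1.** *The eigenvalues of $A_N$ are the zeros of $\chi_N(s)=1+\ell_s(K_N)$. None of them is $0$.*

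*Proof.* In the basis $p_n$, the matrix $A_N^T$ represents the operator $f\mapsto-f'-f(-1)K_N$ on $\mathcal P_N$. Differentiation is nilpotent, so the determinant formula for a rank-one update gives $\det(sI-A_N)=s^N\chi_N(s)$. The constant term is $\pm K_N^{(N-1)}\neq0$. ∎

## 3 A Sharp Stability Criterion

Section 3.1 gives the limiting growth rate, and Section 3.2 shows that its regularity assumption is needed.

### 3.1 The Limiting Growth Rate

Call a weight $\omega$ **regular** if it is strictly positive on $[-1,1]$ and Hölder continuous with some exponent $\gamma>1/2$. For $-1<z<0$ define
$$\lambda_\omega(z)=\frac1{2(1+z)}\log\left[(1-\omega_0)^2\,\frac{\omega(z)}{\omega_0}\,\frac{2|z|}{1+|z|}\right], \tag{3}$$
with $\log 0=-\infty$.

**Theorem 1.** *Let $\omega$ be regular.*

*(i) If $\omega_0\ne2$, then*
$$\lim_{N\to\infty}\Lambda_N(\omega)=\sup_{-1<z<0}\lambda_\omega(z).$$
*This limit is $-\infty$ if $\omega_0=1$, is $+\infty$ if $\omega_0>2$, and is finite otherwise.*

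*(ii) Suppose $\omega_0\neq1$, fix $z\in(-1,0)$, and subtract $iN/\sqrt{1-z^2}$ from the eigenvalues of $A_N$. Every sequence of orders has a subsequence along which the shifted spectrum converges locally to*
$$\lambda_\omega(z)+i\Big(t+\frac{2\pi}{1+z}\mathbb Z\Big)$$
*for some real $t$. In particular, $\liminf\Lambda_N\ge\lambda_\omega(z)$.*

For intuition, polynomials of degree $N$ resolve a wave of frequency $\xi$ only where $\xi\sqrt{1-z^2}<N$. Each frequency $\xi>N$ therefore selects a point $z$ in the older half of the window. Formula (3) is the growth rate of a feedback loop with delay $1+z$, whose gain depends on the weight at that point. The proof is in Appendix B.

**Corollary 3.1.** *For a regular weight, let*
$$M(\omega)=\max_{-1\le z\le0}\frac{\omega(z)}{\omega_0}\,\frac{2|z|}{1+|z|}\ \ge 1 .$$
*If $|1-\omega_0|\sqrt M<1$, then $A_N$ is stable for all large $N$. If $|1-\omega_0|\sqrt M>1$, then $A_N$ is unstable for all large $N$.*

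*Proof.* In the first case $\omega_0<2$ and $\sup\lambda_\omega<0$, so part (i) applies. In the second case $\lambda_\omega(z)>0$ for some $z$, so part (ii) applies. ∎

The quantity $M$ does not change when $\omega$ is multiplied by a constant. Each shape of weight thus has an interval of stable normalizations, centered at $\omega_0=1$.

**As a penalty method.** The matrix $A_N^T$ is the Galerkin discretization of $f_t+f_z=0$ with weight $\omega/\omega_0$, where the inflow condition $f(-1)=0$ is imposed by a penalty of strength $\tau=1/\omega_0$. For the uniform weight, the classical energy argument gives stability for $\tau\ge1/2$. For every regular weight, Corollary 3.1 gives the exact range at large order, up to its endpoints:
$$\frac1{1+M^{-1/2}}<\tau<\frac1{1-M^{-1/2}}.$$
When $M>1$, a penalty can therefore be too strong as well as too weak.

### 3.2 Rough Weights

Theorem 1 says that $\Lambda_N\to-\infty$ for every regular weight with $\omega_0=1$. This fails just below the threshold.

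**Theorem 2.** *Let $I\subset(-1,0)$ be a compact interval of positive length, and let $0<\delta<1$. There is a weight $\omega$, Hölder continuous with every exponent $\gamma<1/2$, such that $\omega=1$ outside $I$, $\|\omega-1\|_\infty\le\delta$, and*
$$\limsup_{N\to\infty}\Lambda_N(\omega)=+\infty.$$

The proof in Appendix C adds to the weight an oscillation of amplitude $N^{-1/2}$ and frequency of order $N$. This changes $\chi_N$ by a quantity of order one, which is enough to create an eigenvalue near any prescribed vertical line.

## 4 Classifying the Classical Measures

Nonconstant Jacobi weights are not regular, so they require separate arguments. Theorems 3 and 4 are proved in Appendix D.

### 4.1 Instability from the Oldest Point

Let $m(h)=\mu([-1,-1+h))$. We say that $\mu$ has *index* $\rho>0$ if $m(h)>0$ for $h>0$ and $m(ch)/m(h)\to c^\rho$ as $h\downarrow0$, for every $c>0$. This is a condition at one point, and it does not require a density.

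**Theorem 3.** *Suppose $\mu$ has index $\rho$. If $\rho\ne1$, or if $m(h)/h$ has a limit in $(2,\infty]$, then $A_N(\mu)$ is unstable for all large $N$.*

### 4.2 Stability at Every Order

**Theorem 4.** *Let $\omega$ be positive, integrable and continuously differentiable on $[-1,1)$. If $(1-z)\omega(z)$ is nonincreasing and $\omega_0\le2$, then $A_N(\omega)$ is stable for every $N$.*

**Corollary 4.1.** *Let $\omega=c(1-z)^\alpha(1+z)^\beta$ with $c>0$ and $\alpha,\beta>-1$. If $\beta=0$ and $c2^\alpha\le2$, then $A_N$ is stable for every $N$. In all other cases it is unstable for all large $N$. In the unstable cases with $\beta\ge0$, we have $\liminf\Lambda_N/N^2>0$.*

The normalization in [1] is $c=1$. Out of the two-parameter Jacobi family, only the segment $\beta=0$, $-1<\alpha\le1$ remains stable as the order grows.

### 4.3 Restoring Stability

A regular weight can be stabilized at large orders by rescaling it to $\omega_0=1$. For an arbitrary measure one can change the closure instead. Let $k_N$ be the polynomial $K_N$ of Lebesgue measure.

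**Proposition 5.** *For any $\mu$, let $g=\int k_N\,p\,d\mu\in\mathbb R^N$. The matrix $-D-p(-1)g^T$ is similar to HiPPO-LegT and is stable for every $N$. For Jacobi weights it is 3-quasiseparable.*

*Proof.* Its transpose represents $f\mapsto-f'-f(-1)k_N$, which is the Legendre operator. This operator is stable by Theorem 4. For Jacobi weights, $D$ is 2-quasiseparable [1, Appendix D.3], and the remaining term has rank one. ∎

After this correction, the measure is only a choice of coordinates.

## 5 Examples

The table applies the results above. The decimals are evaluations of the formulas.

| Weight on $[-1,1]$ | Behavior of $A_N$ |
|---|---|
| $1$ (Legendre) | stable for all $N$, and $\Lambda_N\to-\infty$ |
| $1/2$ (uniform probability) | stable for all $N$, and $\lim\Lambda_N\approx-1.53$ |
| probability density $\propto e^{z}$ | stable for large $N$, since $\lvert1-\omega_0\rvert\sqrt M\approx0.89$ |
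| probability density $\propto e^{2z}$ | unstable for large $N$, since $\lvert1-\omega_0\rvert\sqrt M\approx1.33$ |
| $c(1-z^2)^\alpha$, $\alpha\ne0$ (Gegenbauer) | unstable for large $N$, for every $c$ |

Instability can begin at very small orders, as we show in Appendix D.3.

**Proposition 6.** *For the Chebyshev weight $(1-z^2)^{-1/2}$, the matrix $A_N$ is stable for $N\le3$ and unstable for every $N\ge4$.*

## 6 Discussion

**Related work.** Our question connects state-space memory with the eigenvalue analysis of spectral methods. Appendix A describes both literatures and the techniques we take from them.

**Limitations.** Our results concern the sliding-window matrices (1). They do not contradict the structural theorems of [1], or its experiments, which start from the stable HiPPO-LegS matrix. Theorem 1 gives no convergence rate and proves only a lower bound when $\omega_0=2$. We leave open the equality case of Corollary 3.1 and the Hölder exponent exactly $1/2$. We study eigenvalues only and do not bound transient growth.

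**Conclusion and future work.** Every measure gives a HiPPO matrix, but stability places an explicit constraint on the measure. A model that learns its measure could enforce this constraint, for example by staying within the class of Theorem 4. It would be interesting to characterize all the measures that are stable at every order.

---

## Appendix A: Related Work

**HiPPO.** The matrices (1) are from [1]. In the Legendre case the system realizes the $[N-1/N]$ Padé approximant of the exponential [3, 4], whose poles lie in the left half-plane [6]. The instability discussed in [5] is a different one: it concerns rounding errors in an algorithm for the convolution kernel.

**Spectral methods.** The closest mathematical work treats advection with classical weights. Funaro and Gottlieb [13] prove energy estimates for penalty schemes, and Dubiner [14] analyzes the asymptotic eigenvalues of Jacobi schemes. Csordas, Charalambides and Waleffe [15] prove stability for a class of polynomials that are, in our notation, $\ell_s$ applied to a Jacobi polynomial. Gautschi and Hairer [16] study a half-plane conjecture for different matrices built from orthogonal polynomials. We know of no earlier formula for the limiting abscissa under a general weight, and no earlier regularity threshold.

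**Borrowed techniques.** The multiplier $1-z$ in Theorem 4 is a standard device from [11, 12]. The estimates in Appendix B.1 are coarse forms of large-order Bessel asymptotics [10], which we prove directly to obtain the uniformity we need. Appendix B.2 combines Bernstein–Szegő approximation [8], finite sections of Toeplitz operators, and Bernstein's argument for absolute convergence of Fourier series. Theorem 3 rests on the universality theorem of [7] and an argument of Pólya [17].

## Appendix B: Proof of Theorem 1

The proof has three parts.

- Appendix B.1 analyzes the Legendre characteristic function in half-planes $\operatorname{Re}s\ge-C$.
- Appendix B.2 expands $K_N$ in Legendre kernels and shows that the coefficients converge in $\ell^1$.
- Appendix B.3 combines the two.

### B.1 The Legendre Case

Let $P_n$ be the Legendre polynomials, so that $k_n=\sum_{j<n}\frac{2j+1}2(-1)^jP_j$. From (2), $\ell_s(P_n)=(-1)^nY_n(s)/s$, where
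$$Y_n(s)=\sum_{j=0}^n\frac{(n+j)!}{(n-j)!\,j!}\,(2s)^{-j}$$
is the Bessel polynomial evaluated at $1/s$. With $Y_{-1}=1$, the standard identities [9] are
$$Y_{n+1}=\frac{2n+1}sY_n+Y_{n-1},\qquad Y_n'=\Big(1-\frac ns\Big)Y_n-Y_{n-1}. \tag{4}$$
Summing the first identity gives the Legendre characteristic function
$$E_n(s):=1+\ell_s(k_n)=\tfrac12\big(Y_n(s)+Y_{n-1}(s)\big).$$

Put $r_n=Y_{n-1}/Y_n$, and let $s_{n,1},\dots,s_{n,n}$ be the zeros of the polynomial $\theta_n=s^nY_n$. By (4),
$$1-r_n=\frac{\theta_n'}{\theta_n}=\sum_k\frac1{s-s_{n,k}},\qquad r_n'=r_n^2+\frac{2n}sr_n-1. \tag{5}$$
Write $\Omega=\{\zeta:|\zeta|\le1,\ \operatorname{Re}\zeta\ge0\}$ and $d_n=\min_k(-\operatorname{Re}s_{n,k})$. Statements about $Y_n$ always assume $s\neq0$.

**Lemma B.1.**

*(a) We have $d_n>0$. If $\operatorname{Re}s\ge0$, then $r_n(s)\in\Omega$ and $|Y_n(s)|^2\ge1+n^2\operatorname{Re}(1/s)$. If $\operatorname{Re}s=0$, then $\operatorname{Re}r_n=|Y_n|^{-2}$.*

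*(b) We have $d_n\to\infty$, and $|r_n'(s)|\le4/d_n$ for $\operatorname{Re}s\ge-d_n/2$.*

*(c) For each $C>0$ and all large $N$, $|Y_n(s)|\le e^{6C}|Y_N(s)|$ whenever $0\le n\le N$ and $\operatorname{Re}s\ge-C$.*

*Proof.* (a) Multiply the recurrence by $\overline{Y_n}$, take real parts and sum. This gives
$$\operatorname{Re}\big(Y_n\overline{Y_{n-1}}\big)=1+\operatorname{Re}(1/s)\sum_{k<n}(2k+1)|Y_k|^2. \tag{6}$$
Hence $Y_n\ne0$ and $\operatorname{Re}r_n\ge0$ on the closed right half-plane. Since $\theta_n(0)\ne0$, we get $d_n>0$.

Along a horizontal ray $s+x$, $x\ge0$, in this half-plane, (5) gives
$$\frac{d}{dx}|r_n|^2\ge2(|r_n|^2-1)\operatorname{Re}r_n.$$
If $|r_n(s)|>1$, then $|r_n|$ never decreases along the ray, which contradicts $r_n(\infty)=1$. So $r_n\in\Omega$ and $1=|Y_0|\le|Y_1|\le\cdots$. The remaining claims follow from (6), whose left side is $|Y_n|^2\operatorname{Re}r_n$.

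(b) Differentiating (5) gives $r_n''=2(r_n+n/s)r_n'-2nr_n/s^2$. We solve this linear equation for $r_n'$ along the same ray, using $r_n'(\infty)=0$. Because $\operatorname{Re}r_n\ge0$, the integrating factor has modulus at most $|s/(s+x)|^{2n}$. The recurrence gives $(2n-1)r_n/s=1-r_nr_{n-1}$, so $|r_n(s)|\le2|s|/n$. Therefore, for $\operatorname{Re}s\ge0$,
$$|r_n'(s)|\le\int_0^\infty\Big|\frac s{s+x}\Big|^{2n}\frac{4\,dx}{|s+x|}\le4\int_0^\infty\frac{dy}{(1+y^2)^n}\le\frac{2\pi}{\sqrt n}. \tag{7}$$

Suppose $d_n\to d<\infty$ along a subsequence, and let $-d_n+i\xi_n$ be a zero of $\theta_n$. The functions $g_n(w)=1-r_n(i\xi_n+w)$ have positive real part on $\operatorname{Re}w>-d_n$, and $|g_n(1)|\le 2$. A subsequence therefore converges locally uniformly on $\operatorname{Re}w>-d$. By (7), the limit is a finite constant. But (5) gives $\operatorname{Re}g_n(w)\ge1/(w+d_n)$ for real $w>-d_n$. Passing to the limit and letting $w\downarrow-d$ gives a contradiction. So $d_n\to\infty$.

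Finally, let $\operatorname{Re}s\ge-d_n/2$ and $\xi=\operatorname{Im}s$. Then
$$|r_n'(s)|\le\sum_k\frac1{|s-s_{n,k}|^{2}}\le\sum_k\frac4{|i\xi-s_{n,k}|^{2}}\le\frac4{d_n}\operatorname{Re}\big(1-r_n(i\xi)\big)\le\frac4{d_n}.$$

(c) Part (a) covers $\operatorname{Re}s\ge0$. Otherwise let $s^*=-\bar s$, which has the same modulus as $s$. The zeros of $\theta_n$ lie in the left half-plane, so $|Y_n(s)|\le|Y_n(s^*)|\le|Y_N(s^*)|$. For large $N$, parts (a) and (b) give $|\theta_N'/\theta_N|\le3$ on the segment from $s$ to $s^*$. This segment has length at most $2C$, so $|Y_N(s^*)|\le e^{6C}|Y_N(s)|$. ∎

Call a sequence $s_N\neq0$, defined for infinitely many $N$, *admissible* if
$$\operatorname{Re}s_N\to x\in(-\infty,\infty]\qquad\text{and}\qquad s_N/N\to\sigma\in\mathbb C\cup\{\infty\}.$$
From now on we use the coordinate $z=-\cos\varphi$, $0\le\varphi\le\pi$, and write $\eta(z)=1/\sin\varphi=(1-z^2)^{-1/2}$.

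**Lemma B.2.** *For an admissible sequence there is $\zeta\in\Omega$, depending only on $\sigma$, such that $E_{N-j}(s_N)/E_N(s_N)\to\zeta^j$ for each fixed $j$. For large $N$ these ratios are bounded uniformly in $0\le j<N$. Moreover:*

*(i) If $\sigma=\infty$, then $\zeta=1$ and $\liminf|E_N(s_N)|\ge1$.*

*(ii) If $x<\infty$ and $\sigma=\pm i\eta(z)$ with $-1<z<0$, then $\zeta=e^{\pm i\varphi}$ and*
$$|E_N(s_N)|^2\to\frac{1+|z|}{2|z|}\,e^{2(1+z)x}.$$
*In addition, $E_N(s_N+w)/E_N(s_N)\to e^{(1+z)w}$ locally uniformly in $w\in\mathbb C$.*

*(iii) In all other cases, $|E_N(s_N)|\to\infty$.*

*Proof.* Fix $j$. By Lemma B.1(a,b) and (5), every limit point $\zeta$ of $r_{N-j}(s_N)$ lies in $\Omega$ and satisfies
$$\sigma(1-\zeta^2)=2\zeta,$$
read as $\zeta^2=1$ when $\sigma=\infty$. For $\sigma=0$ this forces $\zeta=0$. Otherwise the two roots are $\zeta$ and $-1/\zeta$, and both lie in $\Omega$ only if they coincide. So the limit exists and does not depend on $j$. Since $E_n=Y_n(1+r_n)/2$ and $|1+\zeta|\ge1$, the claims about the ratios follow, with the uniform bound supplied by Lemma B.1(c).

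Solving the quadratic gives the stated values of $\zeta$. It also gives $\operatorname{Re}\zeta=0$ when $\sigma\in i[-1,1]$.

If $x=\infty$, the bound $|Y_N|^2\ge1+N^2\operatorname{Re}s_N/|s_N|^2$ proves (i) or (iii), according to whether $\sigma$ is infinite or finite. If $\sigma=0$, then $r_N(s_N)\to0$ while $|Y_{N-1}(s_N)|$ is bounded below by Lemma B.1(c), so (iii) holds.

In the remaining cases, $x$ is finite and $\sigma$ is either infinite or nonzero and imaginary. Let $\xi_N=\operatorname{Im}s_N$. Then $|Y_N(i\xi_N)|^{-2}=\operatorname{Re}r_N(i\xi_N)\to\operatorname{Re}\zeta$. By (4) and Lemma B.1(b),
$$\frac{Y_N'}{Y_N}(i\xi_N+w)\to1-\zeta-\frac1\sigma$$
locally uniformly in $w$. Hence
$$|E_N(s_N)|^2\to\frac{|1+\zeta|^2}{4\operatorname{Re}\zeta}\,e^{2(1-\operatorname{Re}\zeta)x}\in(0,\infty].$$
This gives the limits in all three cases. In case (ii), $\operatorname{Re}\zeta=|z|$ and $1-\zeta-1/\sigma=1+z$, which also gives the local limit. ∎

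### B.2 Expansion in Legendre Kernels

The kernels $k_n=\frac n2P_{n-1}^{(1,0)}(-z)$ are orthogonal for $d\nu=(1+z)\,dz$. They satisfy $\int k_n^2\,d\nu=n/2$ and $\int k_n^2\,dz=n^2/2$ [8, Chapter IV].

**Lemma B.3.** *Let $\omega$ be regular, and write $K_N=\sum_{j=0}^{N-1}c_{j,N}\,k_{N-j}$. Then $(c_{j,N})_j$, extended by zeros, converges in $\ell^1$ to a sequence $(c_j)$. The function $H(\zeta)=\sum_jc_j\zeta^j$ has no zeros in $|\zeta|\le1$, and*
$$H(1)=\frac1{\omega_0},\qquad|H(e^{\pm i\varphi})|^2=\frac1{\omega_0\,\omega(-\cos\varphi)}.$$

*Proof.* Let $q_n=\sqrt{2/n}\,k_n$, and define
$$W_N(\omega)=\Big(\int q_{N-i}\,q_{N-j}\,\omega\,d\nu\Big)_{0\le i,j<N},\qquad (v_{j,N})_j=W_N(\omega)^{-1}e_0 .$$
The spectrum of $W_N(\omega)$ lies in $[\min\omega,\max\omega]$. Both $K_N$ and $\sum_jv_{j,N}q_{N-j}$ are orthogonal to $\mathcal P_{N-1}$ for $\omega\,d\nu$, so they are proportional. Thus, for some scalar $t_N$,
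$$c_{j,N}=t_Nb_{j,N},\qquad b_{j,N}=v_{j,N}\sqrt{N/(N-j)}.$$

*Tails.* We may assume $\gamma\le1$. By Jackson's theorem, for large $m$ there is a positive polynomial $\pi_m$ of degree at most $m$ with $\|\omega-1/\pi_m\|_\infty\le Cm^{-\gamma}$. A polynomial orthogonal to $\mathcal P_{N-1}$ for $d\nu/\pi_m$ is orthogonal to $\mathcal P_{N-1-m}$ for $d\nu$. Hence $W_N(1/\pi_m)^{-1}e_0$ is supported on $j\le m$. The two inverse matrices differ in norm by $O(m^{-\gamma})$, so
$$\Big(\sum_{j>m}v_{j,N}^2\Big)^{1/2}\le Cm^{-\gamma}$$
uniformly in $N$. Apply Cauchy–Schwarz on dyadic blocks for $j\le N/2$, and once more on $j>N/2$. This gives
$$\sum_{j>m}|b_{j,N}|\le C\big(m^{1/2-\gamma}+N^{1/2-\gamma}\sqrt{\log N}\big). \tag{8}$$

*The limit.* In the basis $q_n$, multiplication by $-z$ is tridiagonal. Its diagonal entries tend to $0$ and its off-diagonal entries tend to $1/2$. Extend $W_N$ to $\ell^2(\mathbb N_0)$ by the identity. Then $W_N$ converges strongly to the Toeplitz operator $T$ with symbol $\omega(-\cos\varphi)$. This is immediate for polynomial $\omega$, and follows in general by uniform approximation. The inverses are uniformly bounded, so $W_N^{-1}e_0\to v:=T^{-1}e_0$ in $\ell^2$. Together with (8), this shows that $(b_{j,N})_j\to v$ in $\ell^1$.

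Let $S$ be the outer function in the unit disc with $|S(e^{i\varphi})|^2=\omega(-\cos\varphi)$ and $S(0)>0$. Both $S$ and $1/S$ are bounded. The analytic projection of $|S|^2/(S(0)S)=\bar S/S(0)$ is $1$, so
$$V(\zeta):=\sum_jv_j\zeta^j=\frac1{S(0)S(\zeta)}.$$
Since $v\in\ell^1$, the function $V$ is continuous on the closed disc. It follows that $V$ has no zeros there and that $|V(e^{i\varphi})|^2\omega(-\cos\varphi)$ is constant.

*Normalization.* Since $\int k_n^2\,(1+z+1/n)\,dz=n$, Cauchy–Schwarz gives $\|k_n\|_{L^1}^2\le n\log(2n+1)$. By the reproducing property and Jackson's theorem,
$$\Big|\int k_n\,\omega\,dz-\omega_0\Big|\le Cn^{-\gamma}\big(1+\|k_n\|_{L^1}\big)\to0.$$
Now $1=\int K_N\,\omega\,dz=t_N\sum_jb_{j,N}\int k_{N-j}\,\omega\,dz$, so $t_N\to1/(\omega_0V(1))$. The lemma follows with $H=V/(\omega_0V(1))$. ∎

### B.3 Locating the Eigenvalues

By linearity, $\chi_N=1+\sum_jc_{j,N}(E_{N-j}-1)$. Lemmas B.2 and B.3 therefore give, for every admissible sequence,
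$$\chi_N(s_N)=1-\frac1{\omega_0}+o(1)+E_N(s_N)\big(H(\zeta)+o(1)\big). \tag{9}$$

*Proof of Theorem 1(ii).* Fix $z\in(-1,0)$ and let $\eta=\eta(z)$. By Lemma B.2(ii), we may pass to a subsequence on which $E_N(i\eta N)$ converges. Apply (9) to $s_N=i\eta N+w_N$ for arbitrary convergent sequences $w_N$. This shows that, locally uniformly in $w$,
$$\chi_N(i\eta N+w)\to1-\frac1{\omega_0}+C_0\,e^{(1+z)w},\qquad|C_0|^2=\frac{1+|z|}{2|z|\,\omega_0\,\omega(z)}. \tag{10}$$
The limit (10) holds for every value of $\omega_0$. If $\omega_0\ne1$, its zeros form a progression with step $2\pi i/(1+z)$ on the line $\operatorname{Re}w=\lambda_\omega(z)$. Hurwitz's theorem completes the proof. ∎

*Proof of Theorem 1(i).* The stated values of $\sup\lambda_\omega$ follow from (3) by letting $z\to-1$ and $z\to0$. The lower bound on $\liminf\Lambda_N$ follows from part (ii), and is trivial if $\omega_0=1$. This settles $\omega_0>2$, so assume $\omega_0<2$.

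Suppose that $x=\limsup\Lambda_N>-\infty$. Choose an admissible sequence of eigenvalues with $\operatorname{Re}s_N\to x$. By (9),
$$|E_N(s_N)|\to\frac{|1-1/\omega_0|}{|H(\zeta)|}<\infty .$$
This excludes case (iii) of Lemma B.2. In case (i) the limit would be $|\omega_0-1|<1$, which is also impossible. So case (ii) holds, and for some $z\in(-1,0)$,
$$\frac{1+|z|}{2|z|}\,e^{2(1+z)x}=(1-\omega_0)^2\,\frac{\omega(z)}{\omega_0}.$$
If $\omega_0=1$ this is a contradiction. Otherwise it says that $x=\lambda_\omega(z)$, which proves the upper bound. ∎

## Appendix C: Proof of Theorem 2

We first destabilize a single order and then iterate.

**Lemma C.1.** *Let $\omega$ be regular and $x_0\in\mathbb R$. Along a sequence of orders $N$, there are real smooth functions $\psi_N$ supported in $I$ such that*
$$\|\psi_N\|_\infty=O(N^{-1/2}),\qquad\|\psi_N'\|_\infty=O(N^{1/2}),\qquad\liminf\Lambda_N(\omega+\psi_N)\ge x_0.$$

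*Proof.* Fix $z_*\in(\max I,0)$. Put $\xi=\eta(z_*)N$ and $s=i\xi+w$, and pass to a subsequence on which (10) holds at $z_*$. All estimates below are uniform for $w$ in compact sets.

Let $\Pi$ be the orthogonal projection of $L^2(\omega)$ onto $\mathcal P_N$, and let $L=\ell_s\circ\Pi$. Using the Legendre basis and Lemmas B.1(c) and B.2(ii),
$$\|L\|^2\le C|s|^{-2}\sum_{n<N}(2n+1)|Y_n(s)|^2=O(1).$$

*Step 1: three limits.* Write $U(z)=e^{-i\xi(1+z)}$. We claim that, for fixed $g\in L^2$ supported in $I$,
$$L(gU)\to-\int g\,e^{w(1+z)}dz,\qquad L(g\overline U)\to0,\qquad\|\Pi(gUe^{-2iN\varphi})\|\to0. \tag{11}$$
By density, we may take $g$ smooth for the first two limits and $g\omega$ smooth for the third. Define
$$F_1(z)=-e^{-s(1+z)}\int_z^1g(y)e^{w(1+y)}dy,\qquad F_2=\frac{g\overline U}{2i\xi}.$$
Then $F_1'+sF_1=gU$ and $F_2'+sF_2=g\overline U+O(1/N)$.

As a periodic function of $\varphi$, each $F_i$ is a smooth amplitude with bounded derivatives times $e^{\mp i\xi(1-\cos\varphi)}$. It vanishes for $z>\max I$. On its support we therefore have $\xi|\sin\varphi|\le(1-\epsilon)N$ for a fixed $\epsilon>0$. Repeated integration by parts shows that its $k$th Fourier coefficient is $O(|k|^{-6})$ for $|k|\ge N$, uniformly in $N$.

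The truncated Chebyshev series $f_i\in\mathcal P_N$ thus satisfies $\|f_i-F_i\|_\infty=O(N^{-5})$ and $\|f_i'-F_i'\|_\infty=O(N^{-3})$. Since $L(f_i'+sf_i)=f_i(-1)$, the first two limits follow.

For the third limit, let $f\in\mathcal P_N$ have norm one. Then
$$\int gUe^{-2iN\varphi}f\,\omega\,dz=\int_0^\pi g\omega\,e^{-i(2N\varphi+\xi(1-\cos\varphi))}\,f(-\cos\varphi)\sin\varphi\,d\varphi.$$
The factor $f(-\cos\varphi)\sin\varphi$ is a trigonometric polynomial of degree at most $N$ with bounded $L^2$ norm. The phase in the other factor has derivative at least $2N$, so the Fourier coefficients of that factor are $O(N^{-6})$ for $|k|\le N$. This proves (11).

*Step 2: the kernel on $I$.* Darboux's formula [8, Theorem 8.21.8] states that, uniformly on $I$,
$$k_n=\sqrt n\,\big(2\operatorname{Re}(b_0e^{in\varphi})+O(1/n)\big),$$
where $b_0$ is continuous and has no zeros. By Lemma B.3,
$$K_N=\sqrt N\,\big(2\operatorname{Re}(be^{iN\varphi})+o(1)\big),\qquad b=b_0\,H(e^{-i\varphi}),$$
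and $b$ is also continuous with no zeros.

*Step 3: the perturbation.* For a smooth complex function $a$ supported in $I$, set
$$\psi_N=2N^{-1/2}\operatorname{Re}\big(aUe^{-iN\varphi}\big).$$
This has the required norms, and
$$\psi_NK_N=2\operatorname{Re}(abU)+2\operatorname{Re}\big(a\bar b\,Ue^{-2iN\varphi}\big)+o(1).$$

Let $\widetilde K_N$ and $\widetilde\chi_N$ belong to the weight $\omega+\psi_N$, and define $Bf=\Pi(\psi_Nf/\omega)$ on $\mathcal P_N$. The reproducing property gives $(1+B)\widetilde K_N=K_N$. Since $\|B\|=O(N^{-1/2})$ and $\|BK_N\|=O(1)$, we have $\widetilde K_N=K_N-BK_N+o(1)$ in $L^2(\omega)$. By (10) and (11),
$$\widetilde\chi_N(i\xi+w)\to1-\frac1{\omega_0}+C_0\,e^{(1+z_*)w}+\int_I\frac{ab}\omega\,e^{w(1+z)}dz.$$

Because $b$ has no zeros, we can choose $a$ so that this limit vanishes at $w=x_0$. The limit is not identically zero, since the term with $C_0$ dominates as $w\to+\infty$. Hurwitz's theorem now gives eigenvalues whose real parts tend to $x_0$. ∎

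*Proof of Theorem 2.* The Hölder norm of $\psi_N$ with exponent $\gamma$ is $O(N^{\gamma-1/2})$. Start from $\omega^{(0)}=1$ and fix exponents $\gamma_k\uparrow1/2$. By Lemma C.1, we can choose increasing orders $N_k$ and smooth weights $\omega^{(k)}$ such that $\Lambda_{N_k}(\omega^{(k)})>k$. The difference $\omega^{(k)}-\omega^{(k-1)}$ is supported in $I$, and its $C^{\gamma_k}$ norm can be made as small as we wish.

For fixed $N$, the number $\Lambda_N$ is continuous in the weight with respect to the uniform norm. So there is $\epsilon_k>0$ such that $\Lambda_{N_k}>k$ for all weights within $\epsilon_k$ of $\omega^{(k)}$. Take the norm of the $k$th difference below $2^{-k}\min(\delta,\epsilon_1,\dots,\epsilon_{k-1})$. The limit $\omega=\lim_k\omega^{(k)}$ has all the stated properties. ∎

## Appendix D: Proofs for the Classical Measures

We use the Routh–Hurwitz inequalities in the following form. If a real polynomial $s^N+a_1s^{N-1}+\dots+a_N$ with $N\ge3$ has no zero in the open right half-plane, then $a_1a_2\ge a_3$. If $N=4$, then also $a_1a_2a_3\ge a_3^2+a_1^2a_4$.

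### D.1 Proof of Theorem 3

We need the following special case of [7, Theorem 1.6].

**Theorem D.1 (Eichinger, Lukić and Woracek).** *Suppose $\mu$ has index $\rho>0$, and let $\kappa_N=K_N(-1)$. There are positive numbers $h_N\to0$ with $\kappa_N\,m(h_N)\to1$ such that, locally uniformly in $y\in\mathbb C$,*
$$G_N(y):=\frac{K_N(-1-h_Ny)}{\kappa_N}\to\sum_{j\ge0}\frac{(c_\rho y)^j}{j!\,(\rho+1)_j},\qquad c_\rho=\Gamma(\rho+1)^{2/\rho}.$$

Substitute $s=1/(h_Nw)$, which preserves the sign of the real part. By (2),
$$\chi_N(s)=1+\varepsilon_Nw\,\Phi_N(w),\qquad\varepsilon_N=\kappa_Nh_N\sim\frac{h_N}{m(h_N)},\qquad\Phi_N(w)=\int_0^\infty G_N(w\tau)e^{-\tau}d\tau.$$

The zeros of $G_N$ are negative and $G_N(0)=1$, so $\log G_N$ is increasing and concave on $[0,\infty)$. Hence, for every $T>0$,
$$|G_N(y)|\le G_N(|y|)\le G_N(T)^{1+|y|/T}.$$
The limit of $G_N(T)$ is $e^{O(\sqrt T)}$. For each $\epsilon>0$ and all large $N$, it follows that $|G_N(y)|\le C_\epsilon e^{\epsilon|y|}$. By dominated convergence, locally uniformly in $w$,
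$$\Phi_N(w)\to\Phi(w)=\sum_{j\ge0}\frac{(c_\rho w)^j}{(\rho+1)_j}=\rho\int_0^1t^{\rho-1}e^{c_\rho w(1-t)}dt.$$

The ratio $m(h)/h$ tends to $\infty$ if $\rho<1$ and to $0$ if $\rho>1$. The following three cases therefore cover the theorem.

*Case 1: $m(h)/h\to\infty$.* Then $\varepsilon_N\to0$. For $j=1,2,3$, the coefficient $a_j$ of the characteristic polynomial is asymptotic to a positive constant times $\varepsilon_Nh_N^{-j}$. So $a_1a_2/a_3\to0$, and $A_N$ is unstable for large $N$.

*Case 2: $m(h)/h\to\omega_0\in(2,\infty)$.* Then $\rho=c_\rho=1$ and $\chi_N\to1+(e^w-1)/\omega_0$. This limit vanishes at $w=\log(\omega_0-1)+i\pi$, which has positive real part.

*Case 3: $\rho>1$.* Then $\varepsilon_N\to\infty$, and $\chi_N/(\varepsilon_Nw)\to\Phi(w)$ for $w\ne0$. The function $\Phi$ has exponential type, and its first three Taylor coefficients show that it is not an exponential. By Hadamard's theorem it has a zero $w\neq0$. At that zero, integration by parts gives
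$$1=(\rho-1)\int_0^1t^{\rho-2}e^{c_\rho w(1-t)}dt.$$
If $\operatorname{Re}w\le0$, the right side is a probability average of numbers whose real parts are less than $1$ almost everywhere. This is impossible, so $\operatorname{Re}w>0$.

In Cases 2 and 3, Hurwitz's theorem gives $\liminf h_N\Lambda_N>0$. ∎

### D.2 Proof of Theorem 4 and Corollary 4.1

*Proof of Theorem 4.* An eigenvalue $s$ has an eigenfunction $f\in\mathcal P_N$ with $f'+sf=-f(-1)K_N$. If $f(-1)=0$ then $f=0$, so we normalize $f(-1)=1$.

The polynomial $f+K_N/s=-f'/s$ lies in $\mathcal P_{N-1}$, so it is orthogonal to $K_N$ for the weight $(1+z)\omega$. Put $J=\int(1+z)K_N^2\,\omega\,dz>0$ and $v=(1-z)\omega$. Writing $1-z=2-(1+z)$, we obtain
$$\int K_N\bar f\,v\,dz=2+J/\bar s.$$

Now multiply the eigenvalue equation by $\bar fv$, integrate, and take real parts. We have $v(-1)=2\omega_0$. Also $v(z)\to0$ as $z\to1$, because $v$ is monotone and $\omega$ is integrable. Integration by parts gives
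$$\operatorname{Re}s\,\Big(\int|f|^2v\,dz+\frac J{|s|^2}\Big)=\omega_0-2+\frac12\int|f|^2v'\,dz.$$
The last integral is negative, since $v'\le0$, $v$ is not constant, and $f$ has finitely many zeros. Hence $\operatorname{Re}s<0$. ∎

*Proof of Corollary 4.1.* The weight has index $\beta+1$, and $m(h)/h\to c2^\alpha$ when $\beta=0$. The function $(1-z)^{\alpha+1}$ is decreasing. Theorems 3 and 4 therefore cover all cases. The classical estimate $\kappa_N\asymp N^{2\beta+2}$ gives $h_N\asymp N^{-2}$, so Cases 2 and 3 above give the stated rate. ∎

### D.3 Proof of Proposition 6

For the Chebyshev weight, $K_N(-1)=(2N-1)/\pi$ and $K_N$ is a multiple of $P_{N-1}^{(-1/2,\,1/2)}$. Hence
$$K_N(-1-\tau)=K_N(-1)\;{}_2F_1\big(1-N,\,N;\,\tfrac32;\,-\tfrac\tau2\big).$$
By (2), the coefficients of the characteristic polynomial satisfy
$$a_1=\frac{2N-1}\pi,\qquad\frac{a_{j+1}}{a_j}=\frac{(N-j)(N+j-1)}{2j+1}\quad(1\le j<N).$$

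- For $N\le2$, the coefficients are positive, which implies stability.
- For $N=3$, we have $a_1=5/\pi>4/5=a_3/a_2$, which is the stability condition for a cubic with positive coefficients.
- For $N=4$, we have $(a_2,a_3,a_4)=(4,8,48/7)\,a_1$. Then $a_1a_2a_3-a_3^2-a_1^2a_4=a_1^2\,(176/\pi-64)<0$, so $A_4$ is unstable.
- For $N\ge5$, we have $a_3/a_2=(N-2)(N+1)/5>(2N-1)/\pi=a_1$, so $A_N$ is unstable. ∎
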